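# OPTIMAL ASYMPTOTIC ERROR OF RESOLVENT METHODS FOR A UNIQUE NEAREST PAIR OF ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored method of alternating resolvents converges strongly for two maximal monotone operators with a common zero. We assume instead that the two zero sets have a unique nearest pair, in a separable infinite-dimensional Hilbert space. Given any closed convex set known to contain the solution, and any set of numbers known to contain the distance between the zero sets, we compute the least asymptotic error of a method based on resolvents, deterministic or randomized. If one knows only that the solution lies in a ball of radius $R$, this error is $R/2$, and it is $R$ among weakly convergent methods. Thus weak convergence is attainable and strong convergence is not. When the ball also contains the domain of the second operator, alternating resolvents attain both values (the first after averaging with the center), provided that the step sizes tend to infinity and their consecutive ratios tend to one. For nondecreasing step sizes, these two conditions are also necessary to guarantee weak convergence to the nearest pair.

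2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H08, 90C60.

*Key words and phrases.* alternating resolvents, best approximation pair, lower bound, measure of noncompactness, weak and strong convergence.

## 1. Introduction

Suppose that $A$ and $B$ are maximal monotone operators in a real Hilbert space $H$ whose zero sets $Z_A$ and $Z_B$ are nonempty. We study the problem:

$$\text{find } (a,b)\in Z_A\times Z_B \text{ such that } \|a-b\|=\operatorname{dist}(Z_A,Z_B). \tag{1}$$

We call such a pair a *nearest pair*, and $\operatorname{dist}(Z_A,Z_B)$ the *gap*. When the gap is zero, (1) asks for a common zero.

The classical approach is to apply the resolvents of $A$ and $B$ in turn. With a constant step size, the iterates converge weakly to a fixed point of the composition, if one exists [5]. Hundal's example [15] shows that they need not converge in norm. To obtain strong convergence, Boikanyo and Moroşanu [7, 8] added an anchor $u\in H$:

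$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\big),\qquad n\ge0, \tag{2}$$

$$x_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'\big),\qquad n\ge1. \tag{3}$$

Assume that $Z_A\cap Z_B\ne\emptyset$, that $\alpha_n,\lambda_n\to0$ with $\sum(\alpha_n+\lambda_n)=\infty$, and that the errors $e_n,e_n'$ are suitably small. By [8], the sequence $(x_n)$ then converges strongly to a common zero if the step sizes are bounded away from zero and

$$\beta_{n+1}/\beta_n\to1,\qquad \mu_{n+1}/\mu_n\to1. \tag{4}$$

Condition (4) was removed in [9]. Dinis and Pinto [13] gave quantitative versions of both results.

There are reasons to expect that the common zero is dispensable too. For normal cones, the second components of nearest pairs are the fixed points of a composition of two projections [12], and Halpern's iteration converges strongly to one of them if any exists [20]. For subdifferentials, Cabot and Frankel [10] obtained weak convergence, under additional assumptions, for a related alternating scheme with parameters tending to infinity. Weakly convergent methods can often be converted into strongly convergent ones [3, 18]. In Euclidean space, Censor, Mansour and Reem [11] approximate a unique nearest pair of two intersections of compact convex sets without projecting onto the intersections.

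We show that this expectation fails in infinite dimensions, for every method based on resolvents, and we determine by how much. Let $H$ be separable and infinite-dimensional, and let (1) have a unique solution $(a,b)$. Suppose that $b$ is known to lie in a closed convex set $K$, and the gap in a set $\Delta\subset[0,\infty)$. The prior information in [8, 9] is $K=H$ and $\Delta=\{0\}$. Theorem 6 gives, for all $K$ and $\Delta$, the best bound on the asymptotic distance to $b$ that a method can guarantee. Two cases are as follows.

- For $K=H$, the bound is $0$ if $\Delta$ is a single number, and $\infty$ otherwise.
- For bounded $K$, the bound is $0$ if every point of $\Delta$ is isolated from the left in $\Delta$. Otherwise it is half the Hausdorff measure of noncompactness of $K$.

These lower bounds differ from bounds for a fixed number of steps [16] and from the nonexistence of computable rates [17]. They concern the limiting behavior on a single pair of operators, and they allow exact arithmetic, noncomputable rules and randomization.

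We then return to (2), (3). When one domain is bounded, the weights and errors tend to zero, and the step sizes tend to infinity and satisfy (4), the iteration converges weakly to a unique nearest pair (Theorem 8). If $D(B)$ lies in a bounded $K$ and the gap is unknown, it also yields the optimal error (Corollary 9). Finally, although (4) is redundant when there is a common zero, it is necessary for this weak convergence result when the step sizes are nondecreasing (Theorem 10).

## 2. Preliminary Results

From now on $H$ is separable and infinite-dimensional, and $\mathbb B$ is its closed unit ball. We write $P_C$ and $N_C$ for the projection onto a closed convex set $C$ and its normal cone. We set $J^A_\beta=(I+\beta A)^{-1}$ and $\operatorname{prox}_f=J_1^{\partial f}$. Standard facts about these objects can be found in [4]. In particular, $2J^A_\beta-I$ is nonexpansive, and the resolvent identity gives

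$$\|J^A_{\beta'}x-J^A_\beta x\|\le|1-\beta'/\beta|\,\|x-J^A_\beta x\|. \tag{5}$$

The Hausdorff measure of noncompactness $\chi(S)$ of a bounded set $S$ is the infimum of all $r$ such that finitely many balls of radius $r$ cover $S$. For an unbounded set $K$, we let $\chi(K)\in[0,\infty]$ be the supremum of $\chi(S)$ over its bounded subsets $S$.

A *resolvent method* proceeds as follows. At step $n\ge1$ it chooses a query $z_n\in H$ and a number $\gamma_n>0$. It receives $J^A_{\gamma_n}z_n$ and $J^B_{\gamma_n}z_n$, and then outputs $y_n\in H$. Each choice is an arbitrary function of the answers already received and of a random seed. We require only that, for each fixed pair $(A,B)$, the quantities $z_n,\gamma_n,y_n$ be Borel random variables. A method that does not use the seed is *deterministic*.

We need two known lemmas.

**Lemma 1** (Suzuki [19])**.** *Let $(s_n)$ and $(t_n)$ be bounded sequences in $H$, let $\theta\in(0,1)$, and suppose that $s_{n+1}=(1-\theta)s_n+\theta t_n$. If $\limsup(\|t_{n+1}-t_n\|-\|s_{n+1}-s_n\|)\le0$, then $t_n-s_n\to0$.*

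**Lemma 2** (Bessaga and Pełczyński; see [1, Section 1.5])**.** *If $w_j\ne0$ and $w_j/\|w_j\|\rightharpoonup0$, then $(w_j)$ has a basic subsequence. That is, after relabeling, every $x$ in the closed span of the subsequence has a unique expansion $x=\sum_jc_j(x)w_j$, and the linear functionals $c_j$ are continuous.*

Part (a) of the next lemma is a case of the existence of best compact approximants studied in [2]. We include a proof of both parts.

**Lemma 3.** *Let $S\subset H$ be nonempty and bounded.*

(a) *There is a compact convex set $C$ with $\operatorname{dist}(x,C)\le\chi(S)$ for all $x\in S$.*

(b) *There are $x_j\in S$ and $c\in H$ with $x_j\rightharpoonup c$ and $\lim\|x_j-c\|\ge\chi(S)$.*

*Proof.* (a) Put $r_k^2=\chi(S)^2+4^{-k}$. We construct finite sets $F_k$ with $S\subset F_k+r_k\mathbb B$ and $F_{k+1}\subset F_k+2^{-k}\mathbb B$. The set $F_1$ exists by the definition of $\chi$.

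Given $F_k$, choose a finite $G$ with $S\subset G+r_{k+1}\mathbb B$. For $c\in F_k$ and $g\in G$, let $c'=c+\theta(g-c)$, where $\theta=1$ if $\|g-c\|\le2^{-k}$, and $\theta=2^{-k}/\|g-c\|$ otherwise. If $\|x-c\|\le r_k$ and $\|x-g\|\le r_{k+1}$, then

$$\|x-c'\|^2\le(1-\theta)\big(r_k^2-\theta\|g-c\|^2\big)+\theta r_{k+1}^2\le r_{k+1}^2,$$

because $\theta\|g-c\|^2\ge4^{-k}$ when $\theta<1$. So the points $c'$ form a suitable $F_{k+1}$. The union of the $F_k$ is totally bounded, and we take for $C$ its closed convex hull.

(b) Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense union. Since $P_{V_j}(S)$ is totally bounded, some $x_j\in S$ satisfies $\operatorname{dist}(x_j,V_j)\ge\chi(S)-1/j$. Along a subsequence, $x_j\rightharpoonup c$ and $\|x_j-c\|$ converges. Now use $\|x_j-c\|\ge\operatorname{dist}(x_j,V_j)-\operatorname{dist}(c,V_j)$. □

**Lemma 4.** *Let $C$ be compact and convex. If $x_n\rightharpoonup b$ and $\operatorname{dist}(x_n,C)\le r$ for all $n$, then*

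$$\limsup\|x_n-b\|\le r,\qquad \limsup\Big\|\frac{x_n+P_Cx_n}{2}-b\Big\|\le\frac r2.$$

*Proof.* Put $q_n=P_Cx_n$. Compactness gives $\varepsilon_n:=\langle x_n-b,q_n-b\rangle\to0$. The claims follow from

$$\|x_n-b\|^2\le\|x_n-q_n\|^2+2\varepsilon_n,\qquad \|x_n+q_n-2b\|^2=\|x_n-q_n\|^2+4\varepsilon_n.\qquad\square$$

The last lemma is the source of our lower bounds. Its outline is classical: wait until a method commits itself, and then alter the part of the data that it has not seen. See Gold [14], the resisting oracles of [16], and [6]. Here the alteration must preserve exact resolvent values, so we have to prevent the method from ever querying a zero.

Let $\mathcal G(Z)$ denote the set of $1$-Lipschitz gradients of convex functions on $H$ whose zero set is $Z$.

**Lemma 5.** *Let $(w_j)_{j\ge1}$ be a basic sequence, let $p,v\in H$, and let $\ell$ be a continuous linear functional with $\ell(v)=1$ and $\ell(w_j)=0$ for all $j$. Fix a maximal monotone operator $B$ and a resolvent method. Then there is $t\in[0,1)$ with the following property.*

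*Suppose that $U_1,U_2,\dots$ are open sets such that, for every $m$ and every $A\in\mathcal G(p+tv+[0,w_m])$, the outputs on $(A,B)$ satisfy $\mathbb P(y_n\in U_m)\to1$. Then there are $A\in\mathcal G(\{p+tv\})$ and strictly increasing sequences $(m_i)$, $(n_i)$ such that the outputs on $(A,B)$ satisfy*

$$\mathbb P(y_{n_i}\in U_{m_i})\ge1-2^{1-i}\qquad\text{for all } i.$$

*Proof.* *Step 1: a family of operators.* Let $t\in[0,1)$, and let $M$ be a set of positive integers containing $1$. For $k\ge1$, put

$$m(k)=\max(M\cap[1,k]),\qquad I_k(t)=2^{-k}\big(\lfloor2^kt\rfloor+[0,1]\big),$$

$$C_k=p+I_k(t)v+\overline{\operatorname{conv}}\big(\{0,w_{m(k)}\}\cup\{w_j:j>k\}\big).$$

The sets $C_k$ are closed and convex. They decrease because $m(k+1)\in\{m(k),k+1\}$. Applying first $\ell$ and then the coefficient functionals of $(w_j)$, we find that

$$Z:=\bigcap_kC_k=\begin{cases}p+tv+[0,w_{\max M}]&\text{if $M$ is finite,}\\ \{p+tv\}&\text{if $M$ is infinite.}\end{cases}$$

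Define

$$f(x)=\sup_{k\ge1}\frac1k\operatorname{dist}(x,C_k)^2,\qquad \varphi(x)=(\|x-p\|+\|v\|)^2.$$

For every choice of $(M,t)$, the $k$th term of the supremum is at most $\varphi/k$. Hence $f$ is convex and bounded on bounded sets, and so continuous. It vanishes exactly on $Z$. Since $0\le f\le\operatorname{dist}(\cdot,Z)^2$, we have $\partial f=\{0\}$ on $Z$.

The operator $A_{M,t}=I-\operatorname{prox}_f$ is the gradient of the Moreau envelope of $f$, and so belongs to $\mathcal G(Z)$. Its resolvents are

$$J^{A_{M,t}}_\gamma z=z-\frac{\gamma}{\gamma+1}\big(z-\operatorname{prox}_{(\gamma+1)f}z\big). \tag{6}$$

*Step 2: a query outside $Z$ sees finitely many terms.* Say that $(M',t')$ *agrees with $(M,t)$ to depth $k$* if $M'\cap[1,k]=M\cap[1,k]$ and $I_k(t')=I_k(t)$. The two choices then give the same sets $C_1,\dots,C_k$.

Let $z\notin Z$, $\gamma>0$ and $\xi=\operatorname{prox}_{(\gamma+1)f}z$. Since $\partial f=\{0\}$ on $Z$, we have $\xi\notin Z$. Therefore

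$$f(\xi)>\varphi(\xi)/k \tag{7}$$

for all large $k$. Suppose that (7) holds and that $(M',t')$ agrees with $(M,t)$ to depth $k$, and let $\tilde f$ be the function built from $(M',t')$. Near $\xi$ we have $f>\varphi/k$, so both suprema are attained among their common first $k$ terms. Thus $\tilde f=f$ near $\xi$, and $\partial\tilde f(\xi)=\partial f(\xi)$. By (6), the two operators give the same answer to the query $(z,\gamma)$.

*Step 3: the choice of $t$.* There are countably many pairs $(M',t')$ with $M'$ finite and $t'$ a dyadic rational. Run the method on each corresponding pair $(A_{M',t'},B)$. Each of the resulting random variables $\ell(z_n-p)$ has at most countably many atoms. Fix $t\in[0,1)$ that is not an atom of any of them.

We claim that, for every $M$, the method on $(A_{M,t},B)$ almost surely never queries a point of $Z$. Indeed, suppose that for some seed $z_n$ is the first such query. By Step 2, for large $k$ the same seed produces the same $z_n$ when $(M,t)$ is replaced by $(M\cap[1,k],\,2^{-k}\lfloor2^kt\rfloor)$. Since $\ell(z_n-p)=t$, this seed belongs to a countable union of null events.

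Now fix $M$ and $n$. The events that (7) holds for each of the first $n$ queries increase with $k$, and by the claim their union has probability one. Step 2 therefore gives:

(∗) For every $\varepsilon>0$ and all large $k$, with probability at least $1-\varepsilon$ the output $y_n$ is unchanged when $M$ is replaced by any $M'$ with $M'\cap[1,k]=M\cap[1,k]$.

*Step 4: the choice of $M$.* Start with $M_1=\{1\}$ and $n_0=0$. Given a finite set $M_i$, put $m_i=\max M_i$. By hypothesis, there is $n_i>n_{i-1}$ such that $\mathbb P(y_{n_i}\in U_{m_i})\ge1-2^{-i}$ on $(A_{M_i,t},B)$. Choose $k_i\ge m_i$ as in (∗) for $M_i$, $n_i$ and $\varepsilon=2^{-i}$, and put $M_{i+1}=M_i\cup\{k_i+1\}$.

The set $M=\bigcup_iM_i$ is infinite and satisfies $M\cap[1,k_i]=M_i$ for every $i$. Hence $A=A_{M,t}$ has the required property. □

## 3. Main Results

Let $K\subset H$ be nonempty, closed and convex, and let $\emptyset\ne\Delta\subset[0,\infty)$. Denote by $\mathcal P(K,\Delta)$ the class of pairs $(A,B)$ of maximal monotone operators for which (1) has exactly one solution $(a,b)$, and this solution satisfies

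$$b\in K,\qquad\|a-b\|\in\Delta.$$

A resolvent method, which may depend on $K$ and $\Delta$, has *error at most $r$* on this class if $\mathbb P(\|y_n-b\|>r')\to0$ for every pair in the class and every $r'>r$. For a deterministic method, this means that $\limsup\|y_n-b\|\le r$. Let $E(K,\Delta)\in[0,\infty]$ be the infimum of such $r$ over all resolvent methods. A method is *weakly convergent* on the class if $y_n\rightharpoonup b$ almost surely for every pair in it.

We call $\Delta$ *left-discrete* if for each $d\in\Delta$ there is $\varepsilon>0$ with $(d-\varepsilon,d)\cap\Delta=\emptyset$. We call $K$ *wide* if it contains a sequence with $\|x_j\|\to\infty$ and $x_j/\|x_j\|\rightharpoonup0$. Thus $H$ is wide, and bounded sets are not.

**Theorem 6.** *Let $H$ be separable and infinite-dimensional, and let $K$ and $\Delta$ be as above.*

(i) *If $\Delta$ has one element, then $E(K,\Delta)=0$.*

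(ii) *If $\Delta$ has more than one element and $K$ is wide, then $E(K,\Delta)=\infty$, and no method is weakly convergent on $\mathcal P(K,\Delta)$.*

(iii) *If $K$ is not wide and $\Delta$ is left-discrete, then $E(K,\Delta)=0$.*

(iv) *If $K$ is not wide and $\Delta$ is not left-discrete, then*

$$E(K,\Delta)=\tfrac12\chi(K).$$

*In this case weakly convergent methods exist, and the least error among them is $\chi(K)$.*

*All these values are attained by deterministic methods. The lower bounds remain valid on the subclass where $A$ is a $1$-Lipschitz gradient and $B$ is the normal cone of a closed convex subset of $K$.*

*Proof.* *Upper bounds.* We use outer approximation by half-spaces, as in [3, 18]. Query a dense sequence $(z_i)$ with $\gamma_i=1$, and put

$$X_n=\{x\in H:\langle z_i-J^A_1z_i,\,x-J^A_1z_i\rangle\le0\text{ for all }i\le n\},$$

$$Y_n=\{x\in K:\langle z_i-J^B_1z_i,\,x-J^B_1z_i\rangle\le0\text{ for all }i\le n\}.$$

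Monotonicity gives $Z_A\subset X_n$. If $x\in\bigcap_nX_n$, then letting $z_i\to x$ along a subsequence gives $\|x-J_1^Ax\|^2\le0$. Hence $\bigcap_nX_n=Z_A$, and likewise $\bigcap_nY_n=Z_B\cap K$. Put

$$d=\|a-b\|,\qquad d_n=\operatorname{dist}(X_n,Y_n)\le d,$$

and choose $(a_n,b_n)\in X_n\times Y_n$ with $\|a_n-b_n\|\le d_n+1/n$. We claim that

$$\text{if $K$ is not wide, then } b_n\rightharpoonup b\text{ and }d_n\to d. \tag{8}$$

Suppose that $(b_n)$ is unbounded. Along a subsequence, $\theta_n:=1/\|b_n-b\|\to0$ and $\theta_n(b_n-b)\rightharpoonup w$. Since $K$ is not wide, $w\ne0$. For large $n$, the points

$$\big(a+\theta_n(a_n-a),\ b+\theta_n(b_n-b)\big)$$

belong to $X_n\times Y_n$. As $a_n-b_n$ is bounded, they converge weakly to $(a+w,b+w)$. This is a second nearest pair, a contradiction.

So $(a_n,b_n)$ is bounded. Every weak cluster point $(a',b')$ lies in $Z_A\times Z_B$ and satisfies $\|a'-b'\|\le\lim d_n\le d$. Uniqueness now gives (8).

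In cases (i) and (iii), put $\delta_n=\inf\{s\in\Delta:s\ge d_n\}$. Then $\delta_n=d$ for all large $n$. This is immediate in case (i), and follows from (8) in case (iii). Let $y_n$ be the second component of the element of least norm in

$$W_n=\{(x,y)\in X_n\times Y_n:\|x-y\|\le\delta_n\},$$

with $y_n=0$ if $W_n$ is empty. From some index on, the $W_n$ are decreasing closed convex sets with intersection $\{(a,b)\}$. Their elements of least norm have norm at most $\|(a,b)\|$ and converge weakly to $(a,b)$. They therefore converge strongly, which proves (i) and (iii).

In case (iv), let $R_n$ be the least integer with $b_1,\dots,b_n\in R_n\mathbb B$. By (8), $R_n$ is eventually constant. For each integer $R$ with $K\cap R\mathbb B\neq\emptyset$, fix a set $C(R)$ given by Lemma 3(a) for $K\cap R\mathbb B$. By Lemma 4, the weakly convergent outputs $b_n$ have error at most $\chi(K)$, and the outputs $\frac12(b_n+P_{C(R_n)}b_n)$ have error at most $\chi(K)/2$.

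*Lower bounds.* Suppose that $c\in K$, that $c+v_j\in K$ with $v_j\ne0$, and that $s_j<d$ are elements of $\Delta$, such that

$$\frac{v_j}{\|v_j\|}\rightharpoonup0,\qquad\|v_j\|\to L\in(0,\infty],\qquad\frac{d-s_j}{\|v_j\|}\to0. \tag{9}$$

We shall prove that every method has error at least $L/2$, that every weakly convergent method has error at least $L$, and that no weakly convergent method exists if $L=\infty$.

This suffices. In case (ii), condition (9) holds with $L=\infty$ and a constant sequence $(s_j)$. In case (iv), take $d\in\Delta$ and $s_j\in\Delta$ increasing strictly to $d$. For each bounded $S\subset K$ with $\chi(S)>0$, Lemma 3(b) then gives (9) with $L\ge\chi(S)$.

Fix $\eta\in(0,1)$. By Lemma 2 we may assume that $(v_j)$ is basic. Discard its first term and label the others $v_0,v_1,\dots$, relabeling $(s_j)$ accordingly. Their closed span $V$ is a proper subspace, so there is a unit vector $h\perp V$. Put

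$$p=c+dh,\qquad v=\eta v_0,\qquad w_j=(1-\eta)v_j-(d-s_j)h\quad(j\ge1).$$

By (9), $w_j/\|w_j\|\rightharpoonup0$. After passing to a further subsequence of the indices $j\ge1$, we may assume that $(w_j)$ is basic. If $c_0$ is the coefficient functional of $v_0$, then $\ell=\eta^{-1}c_0\circ P_V$ satisfies $\ell(v)=1$ and $\ell(w_j)=0$. Let

$$B=N_Q,\qquad Q=c+\overline{\operatorname{conv}}\{0,v_0,v_1,\dots\}\subset K\cap(c+V).$$

Given a method, take $t$ from Lemma 5 and put

$$b^*=c+tv,\qquad b^*_m=b^*+(1-\eta)v_m.$$

The points of $p+tv+[0,w_m]$ have the form

$$\big(b^*+\theta(1-\eta)v_m\big)+\big(d-\theta(d-s_m)\big)h,\qquad0\le\theta\le1.$$

The first summand belongs to $Q$. So the distance from this point to $Q$ is $d-\theta(d-s_m)$, which is least exactly at $\theta=1$. Thus, for every $A\in\mathcal G(p+tv+[0,w_m])$, the pair $(A,B)$ belongs to $\mathcal P(K,\Delta)$, with $b=b_m^*$ and gap $s_m$. For $A\in\mathcal G(\{p+tv\})$, the pair also belongs to the class, with $b=b^*$ and gap $d$.

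For $\sigma\in(0,1)$, consider the open half-spaces

$$U_m=\{y:\langle y-b^*,v_m\rangle>\sigma(1-\eta)\|v_m\|^2\}.$$

If they satisfy the hypothesis of Lemma 5, we obtain a pair with $b=b^*$ on which

$$\mathbb P\big(\|y_{n_i}-b^*\|>\sigma(1-\eta)\|v_{m_i}\|\big)\ge1-2^{1-i}. \tag{10}$$

First suppose that the method has error at most $r<L/2$. By choosing $\eta$ small and discarding finitely many terms at the outset, we can arrange that $(1-\eta)\|v_m\|/2\ge r'>r$ for all $m$. For $\sigma=1/2$, the set $U_m$ contains the open ball of radius $r'$ about $b_m^*$. So Lemma 5 applies, and (10) contradicts the error bound.

Next suppose that the method is weakly convergent. For every $\sigma<1$, the set $U_m$ is a weak neighborhood of $b^*_m$, so Lemma 5 applies again. By (10), the error is at least $\sigma(1-\eta)L$. Since $\sigma$ and $\eta$ are arbitrary, it is at least $L$. If $L=\infty$, then (10) and the Borel–Cantelli lemma show that $(y_n)$ is almost surely unbounded, which contradicts weak convergence. □

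**Remark 7.** Even the hypothesis that the gap is either $0$ or $1$ cannot replace the existence of a common zero, since $E(H,\{0,1\})=\infty$. If $K$ is a ball of radius $R>0$, then $\chi(K)=R$. In that case strong convergence is attainable for $\Delta=\{1-1/k:k\ge1\}$, but adding the single value $1$ to $\Delta$ raises the optimal error to $R/2$.

The methods in the preceding proof store all past answers and solve auxiliary convex problems. Under a boundedness assumption, the iteration (2), (3) can be used instead. The first part of the next proof is the argument of [8] based on Suzuki's lemma, which turns out not to need a common zero.

**Theorem 8.** *Let $A$ and $B$ be maximal monotone operators with nonempty zero sets, and let $D(A)$ or $D(B)$ be bounded. Let $(x_n)$ be generated by (2), (3), with $x_0,u\in H$ and $\alpha_n,\lambda_n\in[0,1)$. Assume that*

(i) *$\alpha_n\to0$, $\lambda_n\to0$, $\|e_n\|\to0$ and $\|e_n'\|\to0$;*

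(ii) *$\beta_n\to\infty$, $\mu_n\to\infty$, and (4) holds.*

*Then $(x_n)$ is bounded, and every weak cluster point of $(x_{2n+1},x_{2n})$ is a nearest pair. Moreover, $x_{2n}-x_{2n+1}$ converges strongly to the element of least norm in $Z_B-Z_A$. If the nearest pair $(a,b)$ is unique, then $x_{2n+1}\rightharpoonup a$ and $x_{2n}\rightharpoonup b$.*

*Proof.* Either the odd or the even iterates lie in a bounded domain. The others are bounded because resolvents are nonexpansive and fix zeros.

Put $T_n=J^B_{\mu_{n+1}}J^A_{\beta_n}$. By (i), $x_{2n+2}=T_nx_{2n}+r_n$ with $r_n\to0$. By (4) and (5),

$$T_{n+1}x_{2n}-T_nx_{2n}\to0. \tag{11}$$

We can write $T_n=\frac14I+\frac34S_n$, where

$$S_n=\tfrac13(2J^A_{\beta_n}-I)+\tfrac23(2J^B_{\mu_{n+1}}-I)J^A_{\beta_n}$$

is nonexpansive. With $t_n=S_nx_{2n}+\frac43r_n$, we have $x_{2n+2}=\frac14x_{2n}+\frac34t_n$. By (11),

$$\|t_{n+1}-t_n\|\le\|x_{2n+2}-x_{2n}\|+o(1).$$

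Lemma 1 now gives $x_{2n+2}-x_{2n}\to0$.

Put $g_n=x_{2n}-x_{2n+1}$. It follows from (2) and (3) that

$$g_n+o(1)\in\beta_nAx_{2n+1},\qquad-g_n+o(1)\in\mu_{n+1}Bx_{2n+2}. \tag{12}$$

For any $a\in Z_A$ and $b\in Z_B$, monotonicity yields

$$\langle g_n,x_{2n+1}-a\rangle\ge o(1),\qquad\langle g_n,b-x_{2n}\rangle\ge o(1).$$

Adding these gives $\|g_n\|^2\le\langle g_n,b-a\rangle+o(1)$. Since $a$ and $b$ are arbitrary zeros,

$$\limsup\|g_n\|\le\operatorname{dist}(Z_A,Z_B). \tag{13}$$

The graph of a maximal monotone operator is sequentially weak–strong closed. So (12) and (ii) show that each weak cluster point $(a',b')$ of $(x_{2n+1},x_{2n})$ lies in $Z_A\times Z_B$. By (13) it is a nearest pair, and hence $b'-a'$ is the unique element $g$ of least norm in the convex set $Z_B-Z_A$. Therefore $g_n\rightharpoonup g$, and (13) makes this convergence strong. □

**Corollary 9.** *In Theorem 8, suppose that the nearest pair $(a,b)$ is unique and that $D(B)\subset K$, where $K$ is bounded, closed and convex. Let $C$ be given by Lemma 3(a) for $K$. Then*

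$$\limsup\|x_{2n}-b\|\le\chi(K),\qquad\limsup\Big\|\frac{x_{2n}+P_Cx_{2n}}2-b\Big\|\le\frac{\chi(K)}2.$$

*On this class of pairs, no weakly convergent resolvent method improves the first bound, and no resolvent method improves the second.*

*Proof.* Combine Theorem 8, Lemma 4 and the lower bounds of Theorem 6(iv) for $\Delta=[0,\infty)$. □

For $K=R\mathbb B$ one can take $C=\{0\}$, so the optimal output is simply $x_{2n}/2$.

We finally show that, for nondecreasing step sizes, condition (ii) of Theorem 8 is exact.

**Theorem 10.** *Let $H$ be separable and infinite-dimensional. Let $\alpha_n,\lambda_n\in[0,1)$ tend to zero, and let $(\beta_n)$ and $(\mu_n)$ be positive and nondecreasing. The following are equivalent.*

(a) *For all maximal monotone $A,B$ with bounded domains and a unique nearest pair $(a,b)$, and all $x_0,u\in H$, the iteration (2), (3) without errors satisfies $x_{2n+1}\rightharpoonup a$ and $x_{2n}\rightharpoonup b$.*

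(b) *$\beta_n\to\infty$, $\mu_n\to\infty$, and (4) holds.*

*Proof.* Theorem 8 shows that (b) implies (a). For the converse, let $h,h_1,h_2,\dots$ be orthonormal, and take $x_0=u=h$. We give counterexamples when $(\beta_n)$ violates (b). In them, $B$ is the normal cone of a set containing $h$. For $(\mu_n)$, interchange the operators: then $x_1=h$, and the same constructions apply after a shift of index.

If $\beta_n\to\beta<\infty$, take $A=I+N_{\mathbb B}$ and $B=N_{\{h\}}$. Then $x_{2n+1}\to h/(1+\beta)$, whereas $a=0$.

It remains to treat the case where $\beta_n\to\infty$ and, for some $s\in(0,1/20]$,

$$\beta_n\ge(1+20s)\beta_{n-1}\quad\text{for infinitely many }n. \tag{14}$$

Let $B=N_Q$, where $Q=\{h+y:y\perp h,\ \|y\|\le1\}$. Write

$$z_n=\alpha_nh+(1-\alpha_n)x_{2n}\in Q,\qquad y_n=x_{2n+1},\qquad w_n=(z_n-y_n)/\beta_n.$$

The point $z_{n+1}$ is determined by $y_n$, and (2) says that $w_n\in Ay_n$. We construct $A$ together with its orbit. The orbit will repeatedly settle near a point $p_m$, and then jump to a point $q_m$ at an index satisfying (14).

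*Step 1: the geometry.* Choose $\rho_1\in(0,s]$ such that

$$(1+20s)(1-2\rho)(s+2\rho)>16s^2+(1+s)(s+2\rho)\quad\text{for }0\le\rho\le\rho_1. \tag{15}$$

This is possible because at $\rho=0$ the inequality reads $s+20s^2>s+17s^2$. Put $\rho_m=4^{1-m}\rho_1$ and

$$p_m=h_m+2\rho_mh,\qquad q_m=(1-4s)h_m-sh,$$

$$D_m=\big(\mathbb B\cap\overline{\operatorname{span}}\{h_j:j\ge m\}\big)+[-sh,0],\qquad Z_m=\operatorname{conv}\big(\{p_m\}\cup(D_m+\rho_m\mathbb B)\big).$$

The set $Z_m$ is closed, convex and disjoint from $Q$, and $Z_m\subset D_m+2\rho_m\mathbb B\subset2\mathbb B$. Since $q_m\in D_m$, it follows that

$$\big(Z_{m+1}\cup\{q_m\}\big)+\tfrac12\rho_m\mathbb B\subset Z_m,\qquad\bigcap_mZ_m=[-sh,0]. \tag{16}$$

Put

$$g_m=(h+h_m)-p_m=(1-2\rho_m)h,\qquad k_m=(h+h_m)-q_m=4sh_m+(1+s)h.$$

By (15),

$$(1+20s)\langle g_m,p_m-q_m\rangle>\langle k_m,p_m-q_m\rangle>0. \tag{17}$$

Also $\langle k_m,q_m\rangle=3s-17s^2\ge2s$, $\|k_m\|\le2$, and $\langle k_m,\cdot\rangle\le0$ on $D_{m+1}$. Hence

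$$\langle k_m,q_m-z\rangle\ge2s-\rho_m\ge s\qquad\text{for all }z\in Z_{m+1}. \tag{18}$$

*Step 2: the induction.* We construct integers $0=n_1<n_2<\cdots$ and increasing monotone sets $G_m\subset2\mathbb B\times H$, starting with $G_1=\emptyset$. The set $G_m$ will contain $(y_j,w_j)$ for all $j<n_m$, and will satisfy

$$\inf\{\langle w,y-z\rangle:(y,w)\in G_m,\ z\in Z_m\}>0, \tag{19}$$

where $\inf\emptyset=\infty$.

Suppose that $G_m$ is given. By (19), for small $\delta>0$ the union of $G_m$ and

$$\{(y,w):y\in Z_m,\ w\in N_{Z_m}(y),\ \|w\|\le\delta\}$$

is monotone. Extend this union to a maximal monotone operator $A_m$. Let $\Gamma_m$ be the part of the displayed set where $\|w\|=\delta$.

Every zero of a monotone operator containing $\Gamma_m$ lies in $Z_m$. Indeed, for $x\notin Z_m$, the pair given by $y=P_{Z_m}x$ and $w=\delta(x-y)/\|x-y\|$ belongs to $\Gamma_m$ and satisfies $\langle w,y-x\rangle<0$. In particular, $A_m^{-1}(0)=Z_m$.

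Continue the orbit provisionally, using $A_m$ for all $j\ge n_m$. Then $\|y_j\|\le\|z_j\|\le2$ because $0\in Z_m$, and $w_j\ne0$ because $z_j\notin Z_m$. By monotonicity and (16), every pair $(y,w)$ in the graph of $A_m$ satisfies

$$\langle w,y-z\rangle\ge\tfrac12\rho_m\|w\|\qquad\text{for all }z\in Z_{m+1}\cup\{q_m\}. \tag{20}$$

Once $\beta_j\ge4/\delta$, we have $y_j=P_{Z_m}z_j$. So the tail of the provisional orbit is an orbit for $(N_{Z_m},N_Q)$. The resolvents of these operators do not depend on the step sizes, so Theorem 8 applies and gives $z_j-y_j\to g_m$. Thus $\langle y_j,h\rangle\to2\rho_m$. Since $\langle\cdot,h\rangle\le\rho_m$ on $D_m+\rho_m\mathbb B$, this forces

$$y_j\to p_m,\qquad z_j\to h+h_m.$$

By (17) and (18), there is $J\ge n_m$ such that for all $j,n\ge J$,

$$(1+20s)\langle z_j-y_j,y_j-q_m\rangle>\langle z_n-q_m,y_j-q_m\rangle>0, \tag{21}$$

$$\langle z_n-q_m,q_m-z\rangle\ge s/2\qquad\text{for all }z\in Z_{m+1}. \tag{22}$$

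Put $G'=G_m\cup\Gamma_m\cup\{(y_j,w_j):n_m\le j<J\}$. By (19) and (20), there is $\varepsilon>0$ with $\langle w,y-q_m\rangle\ge\varepsilon$ for all $(y,w)\in G'$. Choose $n>J$ satisfying the inequality in (14) and $16/\beta_n\le\varepsilon$. Keep the provisional orbit up to $z_n$, and redefine

$$y_n=q_m,\qquad w_n=(z_n-q_m)/\beta_n.$$

Set $n_{m+1}=n+1$ and $G_{m+1}=G'\cup\{(y_j,w_j):J\le j\le n\}$.

All pairs in $G_{m+1}$ other than $(q_m,w_n)$ belong to the graph of $A_m$. For $(y,w)\in G'$, we have

$$\langle w-w_n,y-q_m\rangle\ge\varepsilon-16/\beta_n\ge0.$$

For $J\le j<n$, we have $\beta_n/\beta_j\ge1+20s$, so (21) gives $\langle w_j-w_n,y_j-q_m\rangle\ge0$. Thus $G_{m+1}$ is monotone. Property (19) for $m+1$ follows from (19) for $m$, together with (20) and (22).

*Step 3: the operator.* By (16) and (19), the set $\bigcup_mG_m\cup([-sh,0]\times\{0\})$ is monotone. Let $\tilde A$ be a maximal monotone extension of it, and put $A=\tilde A+N_{3\mathbb B}$. Since $0\in D(\tilde A)\cap\operatorname{int}(3\mathbb B)$, Rockafellar's sum theorem shows that $A$ is maximal monotone. It extends the same set and has bounded domain.

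As $A$ contains every $\Gamma_m$, its zero set is $[-sh,0]$. So $(0,h)$ is the unique nearest pair. The sequence we constructed is the orbit of (2), (3) for $(A,B)$. Its odd terms contain the subsequence $q_m\rightharpoonup-sh\ne0$, and (a) fails. □

**Remark 11.** In [8], condition (4) replaced the bounded variation assumption of [7], which does not allow the step sizes to tend to infinity. When there is a common zero, [9] shows that (4) can be omitted. By Theorem 10, it cannot be weakened for problem (1) among nondecreasing step sizes. We do not characterize the admissible nonmonotone step sizes.

The need for (4) is an infinite-dimensional effect. In a Euclidean space, $J^A_\beta\to P_{Z_A}$ uniformly on bounded sets as $\beta\to\infty$, and likewise for $B$. There (11), and with it Theorem 8, holds without (4).
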